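\documentclass{article}
\usepackage[margin=28truemm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}

\title{Complete Shape Recognition via Persistent Homology:\\
Filtration Learning Succeeds in Dimension Three\\ and Fails in Dimension Four}
\author{Claude}
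\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtration learning computes the persistent homology of a point cloud after a neural network has given each point a weight.
To be isometry-invariant, the network reads only distances, and such networks confuse some non-congruent inputs in $\Real^3$ at every depth.
In this paper, we ask whether persistent homology recovers what the network loses.
We prove that it does for every compactly supported distribution in $\Real^3$ that gives no mass to lines through its centroid, in particular for every surface and every solid.
Learned weighted Rips filtrations in degrees at most one distinguish such a shape from every non-congruent one, and they approximate every continuous invariant function on a compact family of such shapes from noisy samples.
No genericity is assumed.
Additionally, we show that the result is sharp.
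It fails without degree-one homology, it fails with Rips or DTM filtrations in place of learned ones, and in $\Real^4$ it fails even if all networks and all degrees are allowed.
\end{abstract}

\section{Introduction}

Point clouds sampled from shapes are a basic type of data in graphics, chemistry and materials science.
The quantity to be predicted rarely depends on the position of the shape in space, so models are often built from pairwise distances.
This has a cost: there are non-congruent point clouds in $\Real^3$ on which all distance-based message passing networks agree \citep{pozdnyakov2022}.

Persistent homology offers global information of a different kind.
\citet{nishikawa2023} combined it with a distance-based network in the following pipeline, called \emph{filtration learning}:
\begin{itemize}
\item[(i)] a network computes an isometry-invariant weight $w(x)$ for each point $x$;
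\item[(ii)] balls of radius $t-w(x)$ are grown, and the persistence diagram of their Rips complex is recorded;
\item[(iii)] the diagram is vectorized and passed to a predictor.
\end{itemize}
Their experiments use degree-one diagrams. They suggest that the pipeline is stronger than the network alone, and at least competitive with fixed filtrations.
Their approximation theorem concerns an abstract factorization of the weight function, and they leave open the problem of a complete approximation guarantee.

The weights in (i) inherit the blind spots of the network, and step (ii) discards further information.
On the other hand, homology can tell whether three short edges close up into a triangle, which message passing cannot always do.
In this paper, we determine the dimensions in which this is enough to recognize shapes.

\subsection{Contributions}

We keep steps (ii) and (iii), and let the network in (i) have any finite number of distance-based layers.
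Each point still carries only invariant scalar features.
Our main contributions are the following.
\begin{enumerate}
\item We prove that the pipeline is \emph{complete} on diffuse shapes in $\Real^3$ (Theorem~\ref{thm:main}).
This class contains all triangle meshes, smooth surfaces and solids, however symmetric.
The theorem also covers finite clouds in which no three points look alike to the networks.
\item We deduce a universal approximation theorem, which tolerates sampling error, small noise and a small fraction of outliers (Corollary~\ref{cor:universal}).
\item We give two meshes in $\Real^3$ that are separated by no network, no learned diagram of degree zero, and no Rips or DTM diagram of any degree (Theorem~\ref{thm:three}).
Thus learned degree-one persistence detects a difference that all of these miss.
\item We give two clouds of eight points in $\Real^4$, and two meshes of eight triangles, whose diagrams agree for every network and every degree (Theorem~\ref{thm:four}).
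\end{enumerate}

\subsection{Related work}

Filtration learning began with graphs \citep{hofer2020}, where its expressive power was studied by \citet{horn2022}, \citet{immonen2023} and \citet{ballester2023}.
See \citet{carriere2026} for a survey that includes point clouds.
The persistent homology transform \citep{turner2014} is injective on simplicial complexes in $\Real^3$, but it uses height functions, which depend on the coordinates.
We know of no earlier completeness theorem for filtrations learned by distance-based networks.

Regarding the networks, \citet{pozdnyakov2022} and \citet{li2023} constructed indistinguishable clouds in $\Real^3$.
Our three-dimensional example is a thickened version of the former construction; the new part is the analysis of its filtrations.
Distance-based message passing is complete for finite planar clouds \citep{dellerose2023} and for sufficiently asymmetric clouds in $\Real^3$ \citep{hordan2024,li2025}.
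Completeness on all finite clouds in $\Real^3$ has been obtained by storing features on pairs of points \citep{dellerose2023,hordan2024,li2025}, or by adding equivariant vector features \citep{dym2026}.
We add neither, and the missing information comes from the topological readout.

Our proofs borrow several ideas.
Recovering the distance to the centroid, and then the data up to a reflection, is the starting point of \citet{dellerose2023}.
Distance distributions of measures and their iterates appear in \citet{memoli2022} and \citet{chen2022}.
In Lemma~\ref{lem:infinite} we use arguments from the theory of uniformly distributed measures \citep{kirchheim2002,laurain2021}, and reprove the little that we need.

\section{Background}

\subsection{Shapes and Distance-Based Networks}

A \emph{shape} is a compactly supported Borel probability measure on $\Real^d$.
A point cloud is identified with its uniform measure, and a surface with its normalized area.
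Two shapes are \emph{congruent} if an isometry of $\Real^d$ maps one to the other.
For a closed ball $\Omega$, we write $\cP(\Omega)$ for the compact space of shapes in $\Omega$ with the Wasserstein distance $W_1$.

\begin{definition}
A shape is \emph{diffuse} if every line through its centroid has measure zero.
\end{definition}

A \emph{network} starts from $h_0=0$, computes vectors
\begin{equation}\label{eq:layer}
h_{\ell+1}(\mu,x)=\psi_\ell\Bigl(h_\ell(\mu,x),\ \int\phi_\ell\bigl(\|x-y\|,h_\ell(\mu,y)\bigr)\,\diff\mu(y)\Bigr)\qquad(x\in\Real^d)
\end{equation}
with continuous maps $\phi_\ell,\psi_\ell$, and outputs a real number $f(\mu,x)$ after finitely many layers.
With mean pooling, the network of \citet{nishikawa2023} is the case of two layers in which the second ignores the distance.
Networks are isometry-invariant and continuous on $\cP(\Omega)\times\Omega$, and a continuous function of finitely many networks is a network.

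Let $f_1,f_2,\dots$ enumerate the networks whose maps $\phi_\ell,\psi_\ell$ are ReLU perceptrons with rational parameters.
By the universal approximation property of perceptrons, every network is a uniform limit of these on $\cP(\Omega)\times\Omega$.
We call
\[
c_\mu(x)\coloneqq(f_n(\mu,x))_{n}\in\Real^{\mathbb N}
\]
the \emph{color} of $x$; it determines the value of every network.
Two shapes $\mu,\mu'$ are \emph{equivalent} if $\int f(\mu,\cdot)\,\diff\mu=\int f(\mu',\cdot)\,\diff\mu'$ for every network $f$, that is, if their colors have the same law.

\subsection{Persistent Homology}

\paragraph{Weighted Filtrations}
Let $X\subset\Real^d$ and $w\colon X\to\Real$.
A nonempty finite set $\sigma\subset X$ is a simplex of the \emph{weighted Rips complex} $R[X,w]_t$ if the closed balls $B(x;t-w(x))$, $x\in\sigma$, are nonempty and intersect pairwise \citep{anai2020}.
The Rips filtration has $w=0$.
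The DTM filtration of $\mu$ with parameters $m\in(0,1]$ and $q\ge1$ has
\[
w(x)=\Bigl(\frac1m\int_0^m\delta_u(x)^q\,\diff u\Bigr)^{1/q},\qquad \delta_u(x)\coloneqq\inf\{r\mid\mu(B(x;r))>u\}.
\]
The \emph{learned filtration} of $\mu$ for a network $f$ is $R[\supp\mu,f(\mu,\cdot)]$.

\paragraph{Persistence Diagrams}
Homology is simplicial, over any fixed field.
For $s\le t$, let $\beta_k^{s,t}(X,w)$ be the rank of $H_k(R[X,w]_s)\to H_k(R[X,w]_t)$.
If $X$ is compact and $w$ is continuous, these ranks are finite for $s<t$ (apply Lemma~\ref{lem:compare} to a finite net), and they determine the persistence diagram \citep{chazal2016}.
We write $\mathrm{Dgm}_k(\mu,f)$ for the diagram of the learned filtration.

\paragraph{Vectorization}
Let $I,J$ be compact intervals of positive length with $\max I<\min J$.
A \emph{topological feature of degree $k$} is a function of the form
\[
\Phi(\mu)\coloneqq\sum_{(b,d)\in\mathrm{Dgm}_k(\mu,f)}\frac{|I\cap[b,\infty)|}{|I|}\cdot\frac{|J\cap(-\infty,d)|}{|J|}.
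\]
This is one coordinate of a PersLay layer \citep{carriere2020} with sum pooling and a Lipschitz point transformation.
It equals the average of $\beta_k^{s,t}$ over $(s,t)\in I\times J$.

\section{Approximation Ability of Filtration Learning}\label{sec:positive}

In this section, we state that the pipeline recognizes shapes in $\Real^3$.
Fix a closed ball $\Omega\subset\Real^3$.
The proofs are given in Appendices~\ref{app:colors}--\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\mu,\mu'\in\cP(\Omega)$ be non-congruent. Suppose that
\begin{itemize}
\item[(a)] $\mu$ is diffuse, or
\item[(b)] $\mu$ is a point cloud in which no three points have the same color.
\end{itemize}
Then there are a topological feature $\Phi$ of degree $0$ or $1$, built from a ReLU network, and integers $n\ne n'$ such that $\Phi=n$ on a neighborhood of $\mu$ and $\Phi=n'$ on a neighborhood of $\mu'$ in $\cP(\Omega)$.
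If $\mu$ and $\mu'$ are equivalent, the degree can be taken to be $1$.
\end{theorem}

Nothing is assumed about $\mu'$.
Condition (b) holds, for example, if no three rows of the distance matrix agree up to order.

\begin{corollary}\label{cor:universal}
Let $\mathcal K\subset\cP(\Omega)$ be a compact set of shapes satisfying (a) or (b), and let $F\colon\mathcal K\to\Real$ be continuous and equal on congruent shapes.
For any $\epsilon>0$, there are topological features $\Phi_1,\dots,\Phi_p$ of degree at most one, a ReLU perceptron $\Psi$ and $\delta>0$ such that
\[
\bigl|\Psi(\Phi_1(\nu),\dots,\Phi_p(\nu))-F(\mu)\bigr|<\epsilon
\]
for all $\mu\in\mathcal K$ and $\nu\in\cP(\Omega)$ with $W_1(\mu,\nu)<\delta$.
\end{corollary}

\begin{remark}
For fixed $C>0$ and $\alpha>1$, one may take for $\mathcal K$ all shapes in $\Omega$ with $\mu(B(x;r))\le Cr^\alpha$ for all $x$ and $r$.
If $\nu$ is a sample of independent points from $\mu$, then $W_1(\mu,\nu)<\delta$ with probability tending to one as the sample grows, uniformly in $\mu$.
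This remains true if every point is moved slightly and a small fraction of the points is placed arbitrarily in $\Omega$.
\end{remark}

Let us describe the idea of the proof.
We first show that two equivalent, non-congruent diffuse shapes lie on the mirrors of a finite reflection group with three classes of reflections.
The part of the shape on each class of mirrors has two mirror forms, and the shapes differ in the parity of the three choices.
Networks compare two parts at a time and do not see this parity.
We then use the weights to select a few points on the three walls of a chamber, together with their images, and to tune their radii.
In one shape the edges between the parts close up into filled triangles; in the other they do not, and the first Betti number is larger.

\section{Limits of Filtration Learning}\label{sec:negative}

In this section, we show that Theorem~\ref{thm:main} is sharp.
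The proofs are given in Appendix~\ref{app:negative}.

\paragraph{Construction.}
Let $L$ be a sufficiently large absolute constant, and put
\[
\begin{array}{lllll}
d=3: & v_1=(L,1,0), & v_2=(0,1,L), & v_3=(1,0,1);\\
d=4: & v_1=(L,1,0,0), & v_2=(0,1,L,0), & v_3=(0,0,1,1), & v_4=(1,0,0,1).
\end{array}
\]
Let $\sigma_i$ be any shape whose support $T_i$ lies in the coordinate $2$-plane containing $v_i$, within distance $1/2$ of $v_i$.
Let $\mu$ be the average of the $2d$ shapes $\sigma_i$ and their images under $x\mapsto-x$.
Define $\mu'$ in the same way after changing the sign of the first coordinate in $\sigma_d$.
If each $T_i$ is a point, these are clouds of $2d$ points.
If the $\sigma_i$ are uniform on triangles of equal area, they are meshes, and hence diffuse.

\begin{theorem}\label{thm:three}
For $d=3$, the shapes $\mu$ and $\mu'$ are equivalent and not congruent.
They satisfy $\mathrm{Dgm}_0(\mu,f)=\mathrm{Dgm}_0(\mu',f)$ for every network $f$.
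Their Rips diagrams agree in every degree, and so do their DTM diagrams for all parameters.
\end{theorem}

\begin{theorem}\label{thm:four}
For $d=4$, the shapes $\mu$ and $\mu'$ are equivalent and not congruent, and
$\mathrm{Dgm}_k(\mu,f)=\mathrm{Dgm}_k(\mu',f)$ for every network $f$ and every $k\ge0$.
\end{theorem}

Consequently, on each of the classes (a) and (b), filtration learning in $\Real^d$ is complete if and only if $d\le3$.
The reason is that three radii can be tuned to the three sides of any triangle, whereas four radii can be tuned to the sides of a quadrilateral only if the sums of opposite sides agree.
In $\Real^4$ there is room to store the parity on a quadrilateral.

\section{Conclusion}

We proved that learned weighted Rips persistence in degree one supplies all the information that distance-based networks miss about diffuse shapes in $\Real^3$, and we derived a universal approximation theorem for the pipeline.
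We also showed that the same pipeline is incomplete in every higher dimension.

\paragraph{Limitations and future work}
First, the depth of the network depends on the shapes, and we give no bound on it.
In particular, our negative results apply to the two-layer network of \citet{nishikawa2023}, but our positive results may need more layers.
Second, we do not decide whether all finite clouds in $\Real^3$ are distinguished; clouds with three or more points of one color remain open.
Third, we prove that suitable weights exist, not that gradient descent finds them.

\newpage
\appendix
\begin{center}{\bf\LARGE Appendix}\end{center}

\section{Color classes}\label{app:colors}

In this appendix, we study the sets on which the color is constant.

\begin{lemma}\label{lem:color}
Let $Y\sim\mu$ and $Y'\sim\mu'$.
Then $c_\mu(x)=c_{\mu'}(x')$ if and only if $(\|x-Y\|,c_\mu(Y))$ and $(\|x'-Y'\|,c_{\mu'}(Y'))$ have the same law.
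The color of a point determines its distance to the centroid.
\end{lemma}

\begin{proof}
The expectation of a continuous function of $\|x-Y\|$ and finitely many coordinates of $c_\mu(Y)$ is a network.
Hence equal colors give equal laws.
Conversely, on the two supports each $h_\ell$ in \eqref{eq:layer} is one and the same function of the color, and this function is continuous by compactness.
Equal laws therefore give $h_\ell(\mu,x)=h_\ell(\mu',x')$ by induction on $\ell$.
Finally, the squared distance to the centroid is the network
$\int\|x-y\|^2\diff\mu(y)-\frac12\iint\|y-z\|^2\diff\mu(y)\diff\mu(z)$.
\end{proof}

In the rest of this appendix, $\mu$ and $\mu'$ are equivalent shapes in $\Real^3$ with centroid $0$.
Let $\lambda$ be the common law of their colors, and disintegrate $\mu=\int\mu_c\,\diff\lambda(c)$ and $\mu'=\int\mu'_c\,\diff\lambda(c)$.
The \emph{classes} of $c$ are
\[
X_c\coloneqq\{x\in\Real^3\mid c_\mu(x)=c\},\qquad X'_c\coloneqq\{x\in\Real^3\mid c_{\mu'}(x)=c\}.
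\]
They are closed and lie on one sphere about $0$, possibly of radius zero.
The \emph{profile} of a measure at $z$ is its image under $y\mapsto\|z-y\|$.

\begin{lemma}\label{lem:good}
For $\lambda$-almost every $c$, the following hold. We call such colors and their classes \emph{good}.
\begin{itemize}
\item[(1)] The profile of $\mu_c$ at $z\in\Real^3$ depends only on $c_\mu(z)$, the profile of $\mu'_c$ at $z'$ depends only on $c_{\mu'}(z')$, and the two agree if $c_\mu(z)=c_{\mu'}(z')$.
\item[(2)] $X_c=\supp\mu_c$ and $X'_c=\supp\mu'_c$, and these are real algebraic sets.
\item[(3)] If one of $X_c,X'_c$ is finite, then $|X_c|=|X'_c|$ and $\mu_c,\mu'_c$ are uniform.
\end{itemize}
\end{lemma}

\begin{proof}
For a fixed pair of points of equal color, Lemma~\ref{lem:color} and uniqueness of disintegration give the equality in (1) for almost every $c$.
Profiles are weakly continuous in the point, and the set of such pairs is separable. This proves (1).

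For almost every $c$ we have $\supp\mu_c\subset X_c$.
By (1), all points of $X_c$ have the same profile of $\mu_c$, and every point with this profile lies in $\supp\mu_c$.
Thus $X_c=\supp\mu_c$ is the set of all points with this profile, which is cut out by prescribing the polynomials $z\mapsto\int\|z-y\|^{2k}\diff\mu_c(y)$.
The same holds for $\mu'_c$.
For (3), the mass of a point of $X_c$ or $X'_c$ is the mass of the common profile at $0$.
\end{proof}

Next, we dispose of infinite classes.

\begin{lemma}\label{lem:infinite}
If some good class is infinite, then $\mu$ and $\mu'$ are congruent.
\end{lemma}

\begin{proof}
We use the following observation about circles $C,C'$ whose axes pass through $0$:
\begin{equation}\label{eq:coaxial}
\text{if infinitely many points of $C$ have the same distance to $C'$, the circles are coaxial.}
\end{equation}
Indeed, on a sphere about $0$, the distance to $C'$ determines the latitude about the axis of $C'$ up to two values.

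Let $X_c$ be an infinite good class. Then $\mu_c$ has no atoms.
As an algebraic subset of a sphere, $X_c$ is the whole sphere or, up to finitely many points, a finite union of analytic arcs that are open in $X_c$.
Let $\omega$ be area or length accordingly, and let $m(r)$ be the common value of $\mu_c(B(x;r))$ for $x\in X_c$.
For a continuous $\phi$ on the sphere, or compactly supported in an arc, Fubini's theorem gives
\[
m(r)\int\phi\,\diff\omega=\int\Bigl(\int_{B(y;r)}\phi\,\diff\omega\Bigr)\diff\mu_c(y).
\]
Dividing by $\pi r^2$ or $2r$ and letting $r\to0$, we get $\mu_c=\theta\omega$ for a constant $\theta>0$.

In the case of arcs, $m(r)=\theta(2r+\kappa(x)^2r^3/12+o(r^3))$, where $\kappa(x)$ is the curvature.
So $\kappa$ is constant, and the arcs, being spherical, are circular.
As $X_c$ is algebraic and has no isolated points, it is a finite union of circles of radius $1/\kappa$.
Fix one of them, $C$, and remove from $\mu_c$ all circles coaxial with $C$.
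The rest has a constant profile along $C$, so it is zero by \eqref{eq:coaxial}.
Thus an infinite good class is a sphere, a circle $C$, or a pair $C\cup(-C)$, with its uniform measure.
The function $m$ determines the type and the radius, so these are the same for $X_c$ and $X'_c$.

Now take a circle $C$ contained in an infinite good class of $\mu$, and let $e$ be any good color.
The profile of $\mu_e$ is constant along $C$.
If $X_e$ is finite, each of its points has a constant distance from the points of $C$, and so lies on the axis of $C$.
If $X_e$ consists of circles, they are coaxial with $C$ by \eqref{eq:coaxial}.
The same applies to $\mu'$, and we rotate $\mu'$ so that the two axes agree.
Then $X'_e=\pm X_e$ for every good $e$.
If $X_e\ne-X_e$, the centroid of $\mu_e$ is a nonzero point on the axis.
By Lemma~\ref{lem:good}(1), the inner product of the centroids of two good classes is the same for $\mu$ and $\mu'$.
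Hence one sign works for all $e$, and the shapes are congruent.
\end{proof}

Finite classes are matched by isometries.

\begin{lemma}\label{lem:countable}
Suppose that all good classes are finite.
There is a countable set $\mathcal G\subset O(3)$ such that, for every good $c$, $x\in X_c$ and $x'\in X_c\cup X'_c$, we have $x'=gx$ for some $g\in\mathcal G$.
If $\mu$ is diffuse, so is $\mu'$.
\end{lemma}

\begin{proof}
We treat $x'\in X'_c$; the other case is identical.
To the pair $(x,x')$ assign a rational $\eta>0$ such that distinct points of $X'_c$ are more than $2\eta$ apart, and rational balls of diameter at most $\eta$ containing $x$ and $x'$.
Suppose that $(y,y')$, of color $e$, is assigned the same data.
By Lemma~\ref{lem:good}(1), some $y''\in X'_e$ satisfies $\|x'-y''\|=\|x-y\|\le\eta$.
Then $\|y'-y''\|\le2\eta$, so $y''=y'$.
Thus the pairs with given data preserve distances and norms, and lie on the graph of one orthogonal map.
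There are countably many possible data.

If $\mu'$ charges a line $\ell$ through $0$, then $X'_c$ meets $\ell$ for a set of colors of positive measure.
For these colors $\mu_c$ charges $\bigcup_{g\in\mathcal G}g^{-1}\ell$, so $\mu$ is not diffuse.
\end{proof}

\section{Diffuse shapes that no network distinguishes}\label{app:structure}

All lines and planes in this appendix pass through $0$, and $R_\pi$ is the reflection in the plane $\pi$.
Let $\hat\mu$ be the law of $(Y,c_\mu(Y))$ for $Y\sim\mu$.
The group $O(3)$ acts on the first coordinate, so that $\widehat{g\mu}=g\hat\mu$.
For equivalent shapes with centroid $0$, put
\[
E(\mu,\mu')\coloneqq\{x\in\Real^3\mid c_\mu(x)=c_{\mu'}(x)\}.
\]

\begin{lemma}\label{lem:mirror}
For a plane $\pi$, either $E(\mu,\mu')\cap\pi$ is contained in finitely many lines, or $\pi\subset E(\mu,\mu')$.
The latter holds if and only if $\hat\mu+R_\pi\hat\mu=\hat\mu'+R_\pi\hat\mu'$.
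If $\mu\ne\mu'$ and all good classes are finite, then $E(\mu,\mu')$ is contained in finitely many planes.
\end{lemma}

\begin{proof}
The color of $y$ determines $\|y\|$.
By Lemma~\ref{lem:color}, $E(\mu,\mu')$ is therefore the common zero set of the homogeneous polynomials
\[
x\mapsto\int\langle x,y\rangle^k\phi(c)\,\diff(\hat\mu-\hat\mu')(y,c)\qquad(k\ge0,\ \phi\text{ continuous}).
\]
This gives the dichotomy.
The polynomials vanish on $\pi$ exactly when $\hat\mu$ and $\hat\mu'$ have the same image under $(y,c)\mapsto(P_\pi y,c)$, where $P_\pi$ is the orthogonal projection.
Since $P_\pi y$ and $\|y\|$ determine $y$ up to $R_\pi$, the second claim follows.

If $\mu\ne\mu'$, there are a good $c$ and $y\in X_c\setminus X'_c$, by Lemma~\ref{lem:good}(3).
By Lemma~\ref{lem:good}(1), each $x\in E(\mu,\mu')$ is equidistant from $y$ and some $y'\in X'_c$, and so lies on the plane $(y-y')^\perp$.
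\end{proof}

From now on in this appendix, $\mu$ and $\mu'$ are equivalent and non-congruent, with centroid $0$, and $\mu$ is diffuse.
By Lemmas~\ref{lem:infinite} and~\ref{lem:countable}, all good classes are finite, $\mu'$ is diffuse, and the sets $E(\mu,g^{-1}\mu')$, $g\in\mathcal G$, cover $\mu$-almost every point.
By Lemma~\ref{lem:mirror}, $\mu$ is carried by countably many planes, and by symmetry so is $\mu'$.

A \emph{sheet} is a nonzero restriction of $g\hat\mu$ or $g\hat\mu'$, for some $g\in O(3)$, to $\pi\times\Real^{\mathbb N}$ for a plane $\pi$.
Lines are null, so a sheet $a$ determines its plane $\pi_a$. The reflection $R_a\coloneqq R_{\pi_a}$ fixes $a$.
Let $\cS$ and $\cS'$ be the sets of sheets of $\hat\mu$ and $\hat\mu'$; each measure is the sum of its sheets.
We call the sets $g\cS$ and $g\cS'$ \emph{copies}.

Suppose that sheets of two copies are not mutually singular.
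Then they have the same plane, and the two color functions agree on a subset of this plane of positive mass.
By Lemma~\ref{lem:mirror}, they agree on the whole plane, and restricting the identity in that lemma to the plane shows that the sheets are equal.
Hence distinct sheets are mutually singular, and we obtain the following identity of multisets:
\begin{equation}\label{eq:star}
\cT+R_a\cT=\cT'+R_a\cT'\qquad\text{whenever two copies $\cT,\cT'$ share a sheet $a$.}
\end{equation}
By the covering above, some copy of $\cS'$ meets $\cS$.

\begin{proposition}\label{prop:structure}
The group $G\coloneqq\langle R_a\mid a\in\cS\rangle$ is finite.
Its chambers have three walls, with dihedral angles $\frac\pi2,\frac\pi2,\frac\pi{2m}$ for some $m\ge1$, and the reflections $s_1,s_2,s_3$ in the walls of a chamber are pairwise non-conjugate.
There are six disjoint, nonempty, finite sets of sheets $\cS_i^\pm$ $(i=1,2,3)$ such that:
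\begin{itemize}
\item[(1)] $R_a$ is conjugate to $s_i$ in $G$ for $a\in\cS_i^\pm$;
\item[(2)] $s_i$ preserves $\cS_i^+$ and $\cS_i^-$, and exchanges $\cS_j^+$ with $\cS_j^-$ for $j\ne i$;
\item[(3)] $\cS=\cS_1^+\cup\cS_2^+\cup\cS_3^+$, and every copy of $\cS'$ that meets $\cS$ arises by changing exactly one sign.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: blocks.}
A \emph{block} is a set $N=\cS\setminus\cT$, where $\cT$ is a copy of $\cS'$ that meets $\cS$.
It is a proper subset of $\cS$.
It is nonempty, since both shapes have mass one and they are not congruent.
Put $\bar N\coloneqq\cT\setminus\cS$.
For $a\in\cS\setminus N$, equation \eqref{eq:star} gives $N+R_aN=\bar N+R_a\bar N$.
Since $N\cap\bar N=\emptyset$, it follows that
\begin{equation}\label{eq:flip}
R_aN=\bar N\qquad\text{for all }a\in\cS\setminus N.
\end{equation}
For $a\in\cS$, let $D(a)\coloneqq\{b\in\cS\mid R_ab\notin\cS\}$, and note that $a\notin D(a)$.
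For $a\in\cS\setminus N$, the copy $R_a\cT=R_a(\cS\setminus N)\cup N$ contains $a$, and its block is $D(a)\setminus N$. Thus
\begin{equation}\label{eq:block}
a\in\cS\setminus N\quad\Longrightarrow\quad N\subset D(a)\ \text{ and }\ D(a)\setminus N\text{ is a block.}
\end{equation}

\emph{Step 2: finiteness.}
Let $W_N\coloneqq\langle R_a\mid a\in\cS\setminus N\rangle$.
By \eqref{eq:flip}, every element of $W_N$ of determinant $-1$ exchanges $N$ and $\bar N$.
Writing $\cT=g\cS'$, Lemma~\ref{lem:mirror} shows that the mirrors of all reflections in $W_N$ lie in $E(\mu,g\mu')$, so they are finite in number.
The group $W_N$ permutes their unit normals and fixes the orthogonal complement of these, so it is finite.
In particular, $\cS\setminus N$ is finite.
By \eqref{eq:block} there are two disjoint blocks, so $\cS$ is finite.

Let $G_N\coloneqq\langle R_b\mid b\in N\cup\bar N\rangle$, a subgroup of $G$ by \eqref{eq:flip}.
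It is normalized by $W_N$ and contains the other generators of $G$, so it is normal and $G=G_NW_N$.
Suppose that $N'$ is a block disjoint from $N$, and that some $a\in\cS$ lies in neither; such pairs exist by \eqref{eq:block}.
Then $G_N\subset W_{N'}$, because $\bar N=R_aN$. Hence $G$ is finite.
For $b'\in N'$, the reflection $R_{b'}$ fixes $b'$, so it is not in $W_{N'}$ and hence not in $G_N$.
For such a pair of blocks, therefore,
\begin{equation}\label{eq:nonconj}
\text{$R_b$ and $R_{b'}$ are not conjugate in $G$ for any $b\in N$ and $b'\in N'$.}
\end{equation}

\emph{Step 3: three conjugacy classes.}
Let $N_1$ be an inclusion-minimal block.
Take any $a_1\in N_1$, any $a_3\in\cS\setminus N_1$, and any $a_2$ in the block $N_2\coloneqq D(a_3)\setminus N_1$.
The block $N_3\coloneqq D(a_1)\setminus N_2$ contains neither $a_1$ nor $a_2$.
If it did not contain $a_3$, then \eqref{eq:block} would give $N_3\subset D(a_3)\setminus N_2=N_1$, contradicting minimality.
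Hence $a_3\in N_3\subset D(a_2)$, and $a_3$ also lies in the block $N_4\coloneqq D(a_2)\setminus N_1$.
The disjoint pairs $(N_1,N_2)$, $(N_2,N_3)$ and $(N_1,N_4)$ avoid $a_3$, $a_1$ and $a_2$, respectively.
By \eqref{eq:nonconj}, the reflections $R_{a_1},R_{a_2},R_{a_3}$ are pairwise non-conjugate.

We use standard facts on finite reflection groups \citep[Chapter~1]{humphreys1990}.
A chamber in $\Real^3$ has at most three walls, every reflection is conjugate to the reflection in one of them, and two walls at an angle $\pi/p$ with $p$ odd give conjugate reflections.
Hence there are exactly three walls and three conjugacy classes, and the angles are $\pi/p_i$ with all $p_i$ even.
Since $\sum1/p_i>1$, two of the $p_i$ equal $2$.

\emph{Step 4: the blocks.}
Split $\cS$ into three nonempty \emph{families} $\cS_i^+$ according to the conjugacy class of $R_a$.
The choices in Step 3 were arbitrary, so every minimal block $N_1$ is a family.
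For $a_3\notin N_1$, the block $D(a_3)\setminus N_1$ lies in the family containing neither $a_1$ nor $a_3$.
It contains a minimal block, so it equals that family.
Thus all three families are minimal blocks, and $D(a)$ is always the union of the two families not containing $a$.
By \eqref{eq:block}, any block $N$ and its complement in some $D(a)$ each contain a family. So every block is a family.

Let $\cS_i^-\coloneqq\overline{\cS_i^+}$, as in \eqref{eq:flip}. Then (1) and (3) hold.
Let $a\in\cS_i^+$.
By \eqref{eq:flip}, $R_a$ exchanges $\cS_j^+$ and $\cS_j^-$ for $j\ne i$.
It preserves $\cS_i^+$, which is disjoint from $D(a)$.
For $b\in\cS_j^+$ with $j\ne i$, we have $R_aR_bR_a\in G_{\cS_j^+}\subset W_{\cS_i^+}$, and so
\[
R_a\cS_i^-=R_aR_b\cS_i^+=R_aR_bR_a\cS_i^+=\cS_i^-.
\]
Thus $G$ acts on each pair $\{\cS_j^+,\cS_j^-\}$. Conjugate elements act on a pair in the same way, which gives (2).
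\end{proof}

We call the eight sets $\cS_1^\pm\cup\cS_2^\pm\cup\cS_3^\pm$ \emph{configurations}. They are \emph{even} or \emph{odd} according to the number of minus signs.
By (2), each parity is one $G$-orbit, so the even ones are copies of $\cS$ and the odd ones are copies of $\cS'$.
We move $\mu'$ so that $\cS'$ is an odd configuration, and take $\mathcal G$ from Lemma~\ref{lem:countable} for this position.

Let $\Lambda$ be the set of $h\in O(3)$ that map some odd configuration to an odd configuration.
The reflections in the sheets of an odd configuration generate $G$, by \eqref{eq:flip}.
Hence such an $h$ normalizes $G$ and permutes all odd configurations.
It permutes the conjugacy classes of reflections, and therefore the six sets $\cS_i^\pm$, respecting the pairs.
Thus $\Lambda$ is a group, contains $G$ as a normal subgroup, and acts on the eight configurations preserving parity.

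\begin{lemma}\label{lem:classes}
Let $a\in\cS$. For $\mu$-almost every $x\in\pi_a$, the color $c=c_\mu(x)$ is good, and
\[
X_c=\{hx\mid h\in\Lambda,\ ha\in\cS\},\qquad X'_c=\{hx\mid h\in\Lambda,\ ha\in\cS'\}.
\]
\end{lemma}

\begin{proof}
Copies that share a sheet have the same colors on its plane, which gives the inclusions $\supset$.
Conversely, let $c$ be good and $x'\in X'_c$, so that $x'=gx$ with $g\in\mathcal G$.
If $x$ avoids countably many lines, Lemma~\ref{lem:mirror} gives $\pi_a\subset E(\mu,g^{-1}\mu')$, and so $a\in g^{-1}\cS'$.
Then $g^{-1}\cS'$ is an odd configuration by Proposition~\ref{prop:structure}(3), and $g\in\Lambda$.
For $x'\in X_c$, we get $ga\in\cS$ in the same way.
Choose an odd configuration $\cT\ni ga$.
Then $g^{-1}\cT$ is a copy of $\cS'$ containing $a$, and again $g\in\Lambda$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:positive}}\label{app:main}

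First, we record a variant of the stability theorems of \citet{anai2020}.

\begin{lemma}\label{lem:compare}
Let $(X,w)$ and $(Y,v)$ be weighted subsets of $\Real^d$, and let $\epsilon\ge0$.
Suppose that every $x\in X$ has some $y\in Y$ with $\|x-y\|+v(y)\le w(x)+\epsilon$, and that the same holds with the roles exchanged.
Then $\beta_k^{s-\epsilon,t+\epsilon}(X,w)\le\beta_k^{s,t}(Y,v)$ for $s\le t$, and likewise with the roles exchanged.
\end{lemma}

\begin{proof}
The hypothesis gives $B(x;t-w(x))\subset B(y;t+\epsilon-v(y))$.
So choices $x\mapsto y$ and $y\mapsto x$ define simplicial maps that shift time by $\epsilon$.
Their composite replaces each ball by a larger one, so it is contiguous to the inclusion.
Hence the map on homology for $X$ from time $s-\epsilon$ to $t+\epsilon$ factors through the map for $Y$ from $s$ to $t$.
\end{proof}

The next lemma reduces the theorem to a question about finitely many balls.

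\begin{lemma}\label{lem:realize}
Let $\mu,\mu'\in\cP(\Omega)$ be equivalent.
Let $c_1,\dots,c_p$ be distinct good colors with finite classes, and let $r_1,\dots,r_p\ge0$.
Put $X=\bigcup X_{c_j}$ and $X'=\bigcup X'_{c_j}$, and let $w=-r_j$ on the classes of $c_j$.
If $R[X,w]_0$ and $R[X',w]_0$ have different first Betti numbers $n,n'$, then the conclusion of Theorem~\ref{thm:main} holds in degree one.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ so that both finite filtrations are constant on $[0,7\epsilon]$.
For colors $c,e$, let $\Delta(c,e)\coloneqq\sum_i2^{-i}\min\{1,|c(i)-e(i)|\}$, and put
\[
f^*(\nu,y)\coloneqq\min_j\{-r_j+M\Delta(c_\nu(y),c_j)\}.
\]
Then $f^*(\mu,\cdot)\le w$ on $X$.
By compactness, $\Delta(c_\mu(y),c_j)$ is bounded away from zero for $y\in\Omega$ at distance at least $\epsilon/2$ from $X_{c_j}$.
So, for large $M$, each $y\in\Omega$ has some $x\in X$ with $\|x-y\|+w(x)\le f^*(\mu,y)+\epsilon/2$.
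The same holds for $\mu'$ and $X'$.

Truncating the series shows that $f^*$ is a uniform limit of networks.
Let $f$ be a ReLU network within $\epsilon/4$ of it on $\cP(\Omega)\times\Omega$.
Since $X\subset\supp\mu$, the distance from each point of $X$ to $\supp\nu$ tends to zero as $\nu\to\mu$.
By uniform continuity of $f$, the pairs $(X,w)$ and $(\supp\nu,f(\nu,\cdot))$ satisfy the hypothesis of Lemma~\ref{lem:compare} for all $\nu$ near $\mu$.
For $s\in I\coloneqq[\epsilon,2\epsilon]$ and $t\in J\coloneqq[5\epsilon,6\epsilon]$, we obtain
\[
n=\beta_1^{s-\epsilon,t+\epsilon}(X,w)\le\beta_1^{s,t}(\supp\nu,f(\nu,\cdot))\le\beta_1^{s+\epsilon,t-\epsilon}(X,w)=n.
\]
Thus $\Phi=n$ near $\mu$, and likewise $\Phi=n'$ near $\mu'$.
\end{proof}

We compare Betti numbers with the following lemma.
It needs no description of the complexes inside each part, which our choice of radii will not control.

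\begin{lemma}\label{lem:betti}
Let $K,K'$ be finite flag complexes.
Suppose that the vertices of each are split into three \emph{parts}, and each part into $n\ge1$ nonempty \emph{cells}, so that:
\begin{itemize}
\item[(1)] for each $i$, the $i$-th parts of $K$ and $K'$ span isomorphic complexes;
\item[(2)] each cell of part $1$ or $2$ spans a simplex, and each cell of part $3$ spans a disjoint union of $q$ simplices, for a fixed $q\ge1$;
\item[(3)] the cells of any two parts are matched bijectively, and vertices in different parts are adjacent exactly when their cells are matched;
\item[(4)] the cells of $K$ form $n$ pairwise matched triples, while no three cells of $K'$ are pairwise matched.
\end{itemize}
Then $\beta_1(K')>\beta_1(K)$.
\end{lemma}

\begin{proof}
Let $K_0\subset K$ and $K'_0\subset K'$ consist of the simplices inside one part. They are isomorphic by (1).
By (3), every other simplex lies in a union of pairwise matched cells.
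Hence the relative chain complex of $(K,K_0)$ is a direct sum of $n$ relative chain complexes of pairs $(\Sigma_1*\Sigma_2*\Sigma_3,\ \Sigma_1\sqcup\Sigma_2\sqcup\Sigma_3)$, where $\Sigma_i$ is spanned by a cell of part $i$.
That of $(K',K'_0)$ has $n$ summands of the form $(\Sigma_i*\Sigma_j,\ \Sigma_i\sqcup\Sigma_j)$ for each $i<j$.
All these joins are cones by (2).
So the relative homology is concentrated in degree one, with dimension $n(q+1)$ for $K$ and $n(2q+1)$ for $K'$.
The exact sequence of the pair gives
\[
\beta_1(K)=\beta_1(K_0)-\beta_0(K_0)+\dim H_1(K,K_0)+\beta_0(K),
\]
and likewise for $K'$.
Each triple in $K$ is connected, so $\beta_0(K)\le n$.
Therefore $\beta_1(K')-\beta_1(K)=nq+\beta_0(K')-\beta_0(K)\ge1$.
\end{proof}

The following two lemmas choose the colors and radii in cases (a) and (b).

\begin{lemma}\label{lem:casea}
If $\mu,\mu'$ are equivalent and non-congruent and $\mu$ is diffuse, there are colors and radii as in Lemma~\ref{lem:realize} with different first Betti numbers.
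\end{lemma}

\begin{proof}
The claim is unaffected by moving either shape, so we may use the setting of Appendix~\ref{app:structure}.
Let $C$ be the closed chamber with reflections $s_1,s_2,s_3$; it meets each $G$-orbit exactly once.
Let $H$ be its stabilizer in $\Lambda$.
Then $\Lambda=GH$, and $H$ acts faithfully on the three walls.

\emph{Step 1: the colors.}
Call a pair $(x,a)$ of a point and a sheet \emph{typical} if it is a $\Lambda$-translate of a pair as in Lemma~\ref{lem:classes}, and $x$ lies on only one mirror of $G$.
Since lines are null, each family has typical pairs. Translating by $G$, each wall of $C$ has one.
Choose one typical pair on one wall from each $H$-orbit of walls.
Let $S=S_1\sqcup S_2\sqcup S_3$ be the union of their $H$-orbits, with $S_i$ on wall $i$.

The set $S_i$ is one orbit of the stabilizer of wall $i$ in $H$.
A nontrivial element $h$ of this stabilizer is an involution exchanging the other walls $j,k$.
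It preserves $\cS_j^+\cup h\cS_j^+$ and it preserves parity, so it preserves $\cS_i^+$ and $\cS_i^-$.
Hence all sheets occurring in $S_i$ have the same sign, and all sheets occurring in $S$ lie in one configuration $\cU$.
Let $\cU'$ be obtained from $\cU$ by changing the third sign.
Up to congruence and order, $\cU$ and $\cU'$ describe our two shapes.

Let $X$ and $X'$ be the sets of pairs in $\Lambda S=GS$ whose sheets lie in $\cU$ and $\cU'$, respectively.
Within one configuration a typical pair is determined by its point, so we regard $X,X'$ as subsets of $\Real^3$.
By Lemma~\ref{lem:classes}, they are the unions of the classes of the same finitely many good colors, and these colors correspond to the $H$-orbits in $S$.

\emph{Step 2: the radii.}
We construct an $H$-invariant function $r\colon S\to[0,\infty)$ such that, for $i\ne j$, $x\in S_i$, $y\in S_j$ and $\gamma\in G$,
\begin{equation}\label{eq:radii}
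\|x-\gamma y\|\le r(x)+r(y)\iff\gamma y\in\{y,s_iy\},
\end{equation}
and such that the balls centered in $S_1$ meet pairwise, as do those centered in $S_2$.
Note that $y$ and $s_iy$ are exactly the points of $Gy$ nearest to $x$.
Indeed, no mirror strictly separates $x$ from a nearest point, so that point lies in $C\cup s_iC$.

If $|H|\in\{1,3\}$, each $S_i$ is a single point $x_i$. For $\{i,j,k\}=\{1,2,3\}$, put
\begin{equation}\label{eq:gromov}
r(x_i)\coloneqq\tfrac12\bigl(\|x_i-x_j\|+\|x_i-x_k\|-\|x_j-x_k\|\bigr)\ge0.
\end{equation}
This is $H$-invariant, and $r(x_i)+r(x_j)=\|x_i-x_j\|$, which gives \eqref{eq:radii}.

If $|H|=6$, all dihedral angles are equal, so $C$ is an octant and $G$ consists of sign changes.
All points of $S$ have one norm $\rho$, and any two have positive inner product.
In \eqref{eq:radii} we have $\langle x,\gamma y\rangle=\pm\langle x,y\rangle$.
So any constant $r$ slightly less than $\rho/\sqrt2$ works.

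If $H=\{1,h\}$, label the walls from the start so that $h$ exchanges walls $1$ and $2$.
Wall $3$ makes equal angles with these, hence right angles. Let $\vartheta$ be the remaining angle.
We have $S_1=\{x\}$, $S_2=\{hx\}$ and $S_3=\{z,hz\}$, possibly with $z=hz$. Put
\[
r(x)=r(hx)\coloneqq\tfrac12\|x-hx\|,\qquad r(z)=r(hz)\coloneqq\max\{\|x-z\|,\|x-hz\|\}-r(x).
\]
Then $r(z)\ge0$, because $\|x-hz\|=\|hx-z\|$.
Condition \eqref{eq:radii} is clear for walls $1$ and $2$.
The set $GS_3$ lies on a circle about $0$ in the mirror of $s_3$.
On this circle, the distance from $x$ is a strictly increasing function of the angle from the half-plane containing wall $1$.
That angle is less than $\vartheta$ on $S_3\cup s_1S_3$ and greater than $\vartheta$ on the rest of $GS_3$.
This gives \eqref{eq:radii} for walls $1$ and $3$, and applying $h$ gives it for walls $2$ and $3$.

\emph{Step 3: the complexes.}
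Extend $r$ to be $G$-invariant; it is then a function of the color.
Let $K,K'$ be the Rips complexes of the balls of radii $r$ about $X,X'$.
Take as cells of part $i$ the translates $\gamma S_i$ that belong to the configuration in question.
The translates of $S_i$ correspond to the cosets $\gamma\{1,s_i\}$.

Parts $1$ and $2$ are the same in $X$ and $X'$, and the third parts are exchanged by $s_1$. This is condition (1) of Lemma~\ref{lem:betti}.
Condition (2) holds by Step 2, as $|S_3|\le2$.
By \eqref{eq:radii}, $\gamma S_i$ is completely joined to $\gamma S_j$ and $\gamma s_iS_j$, and has no edge to any other translate of $S_j$.
These two translates have opposite signs by Proposition~\ref{prop:structure}(2), so exactly one is present. This is condition (3).

Two matched cells in parts $1$ and $2$ can be written as $\gamma S_1,\gamma S_2$.
A cell matched to both lies in
\[
\{\gamma S_3,\gamma s_1S_3\}\cap\{\gamma S_3,\gamma s_2S_3\}=\{\gamma S_3\}.
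\]
The configuration $\gamma\cU$ has the same first two signs as $\cU$ and the same parity, so it equals $\cU$.
Hence $\gamma S_3$ is always present in $X$ and never in $X'$. This is condition (4), and Lemma~\ref{lem:betti} completes the proof.
\end{proof}

\begin{lemma}\label{lem:caseb}
The conclusion of Lemma~\ref{lem:casea} also holds if $\mu$ satisfies (b) instead of (a).
\end{lemma}

\begin{proof}
Every color of the cloud has positive mass, so it is good.
Write the classes of $\mu$ and $\mu'$ as $\{u_i\pm v_i\}$ and $\{u'_i\pm v'_i\}$, allowing $v_i=v'_i=0$.
By Lemma~\ref{lem:good}(1), the two points $u_i\pm v_i$ have the same mean squared distance to class $j$, so $v_i\perp u_i-u_j$.
The squared distances between classes $i$ and $j$ are therefore
\[
\|u_i-u_j\|^2+\|v_i\|^2+\|v_j\|^2\pm2\langle v_i,v_j\rangle,
\]
and likewise for $\mu'$.
Hence $\|v_i\|$, $\|u_i-u_j\|$ and $|\langle v_i,v_j\rangle|$ are the same for both shapes.

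Join $i\ne j$ if $\langle v_i,v_j\rangle\ne0$, and give this edge the sign $\langle v'_i,v'_j\rangle/\langle v_i,v_j\rangle$.
If every cycle had positive product, we could change the signs of some $v'_i$ along a spanning forest to make all edges positive, and the shapes would be congruent.
So there is a negative cycle, and a shortest one has no chord.
Consider the two Gram matrices of the vectors on this cycle.
Their determinants differ only in the two terms that run around the cycle, so the difference is $\pm4\prod\langle v_i,v_{i+1}\rangle\ne0$.
Gram matrices of four or more vectors in $\Real^3$ are singular, so the cycle is a triangle, say on $1,2,3$.

After exchanging the shapes and changing signs if necessary, the inner products among $v_1,v_2,v_3$ are positive, while those among $v'_1,v'_2,v'_3$ have negative product.
Use these three colors and the radii \eqref{eq:gromov} for $x_i=u_i+v_i$.
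In both shapes, each point is adjacent to exactly the nearer point in each of the other two classes.
These edges form two triangles for $\mu$ and a hexagon for $\mu'$.
Lemma~\ref{lem:betti} applies with single points as cells.
\end{proof}

Finally, we prove the theorem and its corollary.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the shapes are equivalent, combine Lemma~\ref{lem:realize} with Lemma~\ref{lem:casea} or~\ref{lem:caseb}.
Otherwise, some network of the form $f(\nu,x)=\int\tilde f(\nu,y)\diff\nu(y)$ is smaller at $\mu$ than at $\mu'$.
Choose $I$ strictly between the two values, and replace $f$ by a sufficiently close ReLU network.
Choose $J$ so far to the right that all complexes at times in $J$ are full simplices.
For $(s,t)\in I\times J$, the rank $\beta_0^{s,t}$ is $1$ near $\mu$ and $0$ near $\mu'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
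We follow the lattice proof of the Stone--Weierstrass theorem.
Extend $F$ continuously to $\cP(\Omega)$.
For $\mu,\mu'\in\mathcal K$, Theorem~\ref{thm:main} gives an affine function $\Theta_{\mu\mu'}$ of one topological feature that equals $F(\mu)$ near $\mu$ and $F(\mu')$ near $\mu'$; for congruent shapes, take a constant.

Fix $\mu$. By compactness, a minimum $\Theta_\mu$ of finitely many $\Theta_{\mu\mu'}$ is less than $F+\epsilon/2$ on a neighborhood of $\mathcal K$, and it is greater than $F-\epsilon/2$ near $\mu$.
By compactness again, a maximum of finitely many $\Theta_\mu$ is within $\epsilon/2$ of $F$ on a neighborhood of $\mathcal K$.
A maximum of minima of affine functions is a ReLU perceptron.
Uniform continuity of $F$ now gives $\delta$.
\end{proof}

\section{Proofs of the theorems in Section~\ref{sec:negative}}\label{app:negative}

Call the pairs $(1,2),(2,3),\dots,(d,1)$ \emph{links}.
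For $x\in T_i$ and $y\in T_j$ with $i\ne j$, the inner product $\langle x,y\rangle$ is positive if $i,j$ form a link, and zero otherwise.
Let $V\coloneqq\supp\mu=\bigcup_i\pm T_i$.
For a link $e$, let $V^e$ be the same set with the distances obtained by negating all inner products across $e$.
Then $\mu'$ is a realization of $V^{(d,1)}$.
Let the \emph{flip} $\alpha_i\colon V\to V$ be $x\mapsto-x$ on $\pm T_i$ and the identity elsewhere.
It negates the inner products across the two links at $i$, so any two of the spaces $V^e$ are isometric through a product of flips.

\begin{lemma}\label{lem:equivalent}
The shapes $\mu,\mu'$ are equivalent and not congruent.
Every network, and every DTM weight, gives the same flip-invariant continuous function on $V$ for both shapes.
\end{lemma}

\begin{proof}
For $x,y\in V$, the unordered pair of distances from $x$ to $\pm y$ is unchanged by replacing $x$ by $-x$, or $V$ by $V^e$.
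This proves the claim for DTM weights and, by induction on the layers, for networks. Equivalence follows.

Both shapes have centroid $0$.
The nonzero off-diagonal entries of the covariance matrix of $\mu$ form a $d$-cycle on the coordinates, and the matrix of $\mu'$ arises by negating one symmetric pair of them.
As in Lemma~\ref{lem:caseb}, the determinants differ.
\end{proof}

Fix a flip-invariant continuous weight $w$ on $V$.
Split $V$ into five \emph{clusters}
\[
P_1^\pm\coloneqq\pm T_1,\qquad P_2^\pm\coloneqq\pm T_2,\qquad P_0\coloneqq\textstyle\bigcup_{i\ge3}\pm T_i.
\]
They lie within distance $2$ of the \emph{centers} $\pm L\mathbf e_1$, $\pm L\mathbf e_3$ and $0$.
Let $w_1,w_2,w_0$ be the minima of $w$ on them.
By Lemma~\ref{lem:compare} with $\epsilon=0$, deleting the points whose weight exceeds the minimum of their cluster by more than $4$ changes no rank, in either shape.
We delete them; the remaining set is still flip-invariant.
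Let $K_t$ and $K_t^e$ be the resulting weighted Rips complexes for $V$ and $V^e$.

For clusters $P,P'$, possibly equal, with minima $w_P,w_{P'}$ and centers at distance $\ell$, define the \emph{threshold}
\[
\max\{w_P,\ w_{P'},\ (\ell+w_P+w_{P'})/2\}.
\]
Every edge between $P$ and $P'$, and every vertex of $P$ when $P=P'$, enters within $6$ of this threshold.
There are at most $15$ thresholds, and they are flip-invariant.

A link $e$ is \emph{active} at time $t$ if $K_t\ne K_t^e$.
Then there are $x,y$ across $e$, both present, such that exactly one of $y,-y$ is adjacent to $x$.
So $2t-w(x)-w(y)$ lies between $\|x-y\|$ and $\|x+y\|$.
Write $\rho_i\coloneqq t-w_i$, and write $\approx$ for equality up to an absolute constant, independent of $L$ and $w$.
An active link gives the corresponding relation in the following list, where the last one occurs only for $d=4$:
\begin{equation}\label{eq:windows}
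\begin{aligned}
(1,2)&:\ \rho_1+\rho_2\approx\sqrt2L, &\qquad (2,3)&:\ \rho_2+\rho_0\approx L,\\
(d,1)&:\ \rho_1+\rho_0\approx L, &\qquad (3,4)&:\ \rho_0\approx0.
\end{aligned}
\end{equation}

An inactive link at each time makes the complexes isomorphic one time at a time.
This does not by itself give equal diagrams, since the link may change with time.
The next lemma handles this point.

\begin{lemma}\label{lem:ranks}
If some rank $\beta_k^{s,t}$ differs between $\mu$ and $\mu'$ for the weight $w$, then the relations \eqref{eq:windows} for all $d$ links hold at a common time.
\end{lemma}

\begin{proof}
If one link $e$ is inactive at both $s$ and $t$, then $(K_s,K_t)=(K_s^e,K_t^e)$ and the ranks agree.
So each link is active at $s$ or at $t$.
This proves the claim if $t-s\le200$. The claim also holds if all links are active at $s$, or all at $t$.
It remains to show that the ranks agree when $t-s>200$, a link $e$ is inactive at $s$, and a link $e'$ is inactive at $t$.

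Choose $u\in(s,t)$ at distance more than $6$ from every threshold.
At time $u$, each cluster is absent or forms a clique, two clusters are joined completely or not at all, and no link is active.
Sending each point to its cluster is thus a homotopy equivalence from $K_u$ to a flag complex $Q$ on at most five vertices.
The flips act on $K_u$ and $Q$ compatibly, and $\alpha_i$ acts trivially on $Q$ for $i\ge3$.

Let $\alpha\colon V^e\to V^{e'}$ be an isometry that is a product of flips.
The rank for $\mu'$ is the rank on $H_k$ of
\[
K_s=K_s^e\hookrightarrow K_u\xrightarrow{\ \alpha\ }K_u\hookrightarrow K_t^{e'}=K_t,
\]
and the rank for $\mu$ is obtained by omitting $\alpha$.
It therefore suffices to show that the image $A$ of $H_k(K_s)$ in $H_k(Q)$ is invariant under $\alpha_1$ and $\alpha_2$.
For $k=0$, this holds because the vertex set of $K_s$ is flip-invariant.

Let $k>0$.
The map $x\mapsto-x$ preserves $K_s$, so $A$ is invariant under $\alpha_1\alpha_2$.
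It is then enough that one of $\alpha_1,\alpha_2$ acts on $H_k(Q)$ as a scalar.
If, for some $i\in\{1,2\}$, the vertices $P_i^\pm$ are absent or adjacent, then $\alpha_i$ is contiguous to the identity.
Otherwise, there are three cases.
\begin{itemize}
\item If $P_1^\pm$ are not adjacent to $P_2^\pm$, then $Q$ is a forest.
\item If they are adjacent and $P_0$ is absent or isolated, then $Q$ is a $4$-cycle with possibly an extra point, so $\dim H_k(Q)\le1$.
\item If they are adjacent and $P_0$ is adjacent to $P_i^\pm$, then $Q$ is a suspension with poles $P_i^\pm$, and $\alpha_i$ acts as $-1$.\qedhere
\end{itemize}
\end{proof}

The first three relations in \eqref{eq:windows} together imply
\begin{equation}\label{eq:critical}
\rho_1\approx\rho_2\approx L/\sqrt2,\qquad\rho_0\approx(1-1/\sqrt2)L.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The first claim is Lemma~\ref{lem:equivalent}.
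By Lemma~\ref{lem:ranks} and \eqref{eq:critical}, all diagrams agree unless $w_0-w_1\approx(\sqrt2-1)L$.
For large $L$, this excludes the Rips weight.
For DTM weights, let $z\in P_0$ and $x\in P_1^\pm$.
The cluster $P_0$ has mass $1/3$, and the cluster of $x$ has mass $1/6$.
Hence $\delta_u(z)\le4$ for $u<1/3$, while $\delta_u(z)\le L+4\le\delta_u(x)+8$ for $1/6\le u<1$.
Minkowski's inequality gives $w_0\le w_1+8$, so DTM weights are excluded as well.

Finally, consider degree zero and any network.
The rank $\beta_0^{s,t}$ counts the components at time $t$ that contain a vertex of weight at most $s$.
If some link $e$ is inactive at $t$, then $K_t=K_t^e$ and the counts agree.
Otherwise \eqref{eq:critical} holds at $t$, so every cluster is present and forms a clique.
The active links $(2,3)$ and $(3,1)$, together with the symmetry $x\mapsto-x$, give edges from $P_0$ to all other clusters.
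These edges belong to both $K_t$ and $K_t^{(1,2)}$.
So both complexes are connected, and the counts agree again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
For large $L$, the relations \eqref{eq:critical} contradict $\rho_0\approx0$.
By Lemmas~\ref{lem:equivalent} and~\ref{lem:ranks}, the shapes are equivalent and non-congruent, and all ranks agree for every network.
Hence all diagrams agree.
\end{proof}

\end{document}
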